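\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Three weight functions decide the integrality\\ of inverse bipartite matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse optimization with multiple weight functions, one deviation vector of minimum $\ell_1$-norm has to make an input solution optimal for each of $k$ weight functions. We call the input solution $k$-integral if this vector can be chosen to be integral whenever the weights are integral, and we ask how this property depends on $k$. For general set systems, each additional weight function makes it strictly stronger. Our main result is that for bipartite perfect matchings the hierarchy ends at exactly three: a $3$-integral perfect matching is $k$-integral for every $k$, whereas a $2$-integral one need not be. We describe the $3$-integral perfect matchings explicitly and recognize them in polynomial time. The proof rests on a structure theorem for the digraphs whose directed cycles form a normal hypergraph.
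\end{abstract}

\section{Introduction}

An inverse optimization problem asks for the smallest change of the weights under which a prescribed solution is optimal. B\'erczi, Mendoza-Cadena and Varga~\cite{BMV} proposed a version in which the same change has to work for several weight functions. Its input is a family $\cF$ of subsets of a finite set $S$, a member $F\in\cF$, and vectors $w_1,\dots,w_k\in\mathbb{R}^S$. A deviation vector $p\in\mathbb{R}^S$ is \emph{feasible} if $F$ minimizes each of $w_1-p,\dots,w_k-p$ over $\cF$, and \emph{optimal} if it has minimum $\ell_1$-norm among the feasible ones.

We say that $F$ is \emph{$k$-integral} (in $\cF$) if for all $w_1,\dots,w_k\in\mathbb{Z}^S$ some optimal deviation vector is integral. A weight function may be repeated, so every $(k+1)$-integral solution is $k$-integral. This leads to two questions. Which input solutions are $k$-integral for every $k$? And if a solution is not of this kind, how many weight functions does it take to find out?

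\paragraph{Previous work.}
For one weight function, integrality is common. It holds for bipartite perfect matchings, see~\cite{BMV}, and for arborescences~\cite{FH}. Frank and Murota~\cite{FM} treat integer inverse problems over box-TDI polyhedra in general. For multiple weight functions, \cite{BMV} gives fractional min-max formulas for paths, bipartite perfect matchings and arborescences, and in each case an input solution that is not $2$-integral. For matchings, the example is $K_{3,3}$. We know of no earlier work on the two questions above.

For matchings, the questions turn out to concern the hypergraph of directed cycles of a digraph, and several properties of this hypergraph have been characterized. Guenin and Thomas~\cite{GT} determined when, in every subdigraph, the maximum number of disjoint cycles equals the minimum number of vertices meeting all cycles. Guenin~\cite{Gue} treated the version with capacities. Wiederrecht~\cite{Wie} showed that the cycles form a hypertree exactly when the digraph has directed treewidth one. Berger, Carter and Seymour~\cite{BCS} described the digraphs whose arcs can be weighted so that every cycle has weight one. The property that we need is normality in the sense of Lov\'asz~\cite{Lov72}, that is, equality of the packing and covering numbers for every \emph{set of cycles}. The condition of~\cite{Wie} is sufficient for this and the condition of~\cite{GT} is necessary. We determine the exact class between the two.

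\paragraph{Our results.}
For an arbitrary family $\cF$, we show that $F$ is $k$-integral for every $k$ if and only if the sets $F\sd F'$, where $F'$ runs over the neighbors of $F$ on the polytope of $\cF$, form a normal hypergraph (Theorem~\ref{thm:general}). No fixed number of weight functions tests this: for every $k\ge2$ there is a $k$-integral solution that is not $(k+1)$-integral (Theorem~\ref{thm:strict}).

Our main result is that three weight functions do suffice for bipartite perfect matchings (Theorem~\ref{thm:main}), and that the answer can be read off from the graph. Contract the input matching to obtain a digraph, and decompose this digraph into strongly $2$-connected pieces. The matching is $3$-integral, or equivalently $k$-integral for every $k$, if and only if the underlying graph of each piece is bipartite and contains no three internally disjoint paths of even length with the same ends. This gives a polynomial-time test. For the matchings that pass it, we obtain an integral min-max formula and compute an integral optimal deviation vector in polynomial time. Finally, three cannot be replaced by two (Theorem~\ref{thm:two}).

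\medskip

Section~\ref{sec:prelim} collects notation and known results, and Section~\ref{sec:general} deals with general set systems. The structure theorem for digraphs is proved in Section~\ref{sec:digraphs} and applied to matchings in Section~\ref{sec:matching}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $[k]=\{1,\dots,k\}$, $\chi_X$ for the characteristic vector of a set $X$, $X\sd Y$ for the symmetric difference, and $X+r$ for $X\cup\{r\}$. For a vector $c$, we put $c(X)=\sum_{s\in X}c(s)$.

Graphs and digraphs are simple, but a digraph may contain two opposite arcs, which form a cycle called a \emph{digon}. Paths, walks and cycles in a digraph are directed. They \emph{meet} if they share a vertex, and are \emph{disjoint} otherwise. The set of internal vertices of a path $P$ is denoted by $P^\circ$, and its subpath from $x$ to $y$ by $P[x,y]$. The \emph{underlying graph} $U(D)$ of a digraph $D$ has an edge $uv$ whenever $uv$ or $vu$ is an arc. A digraph with at least three vertices is \emph{strongly $2$-connected} if deleting any one vertex leaves a strongly connected digraph. A \emph{theta} in a graph consists of three internally disjoint paths with the same two ends. It is \emph{even} if all three paths have even length.

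\paragraph{Integral polytopes and normal hypergraphs.}
A polytope is \emph{integral} if its vertices are integer vectors. We use the following criterion~\cite{Hof}, see also~\cite[Section~22.1]{Sch}.

\begin{thm}[Hoffman]\label{thm:hoffman}
A nonempty rational polytope is integral if and only if every linear function with integer coefficients has an integer maximum over it.
\end{thm}

A hypergraph $\cH$ is \emph{normal} if, for every $\Delta$, every multiset of members of $\cH$ that covers each element at most $\Delta$ times can be colored with $\Delta$ colors so that intersecting members get different colors. The edge set of a bipartite graph is normal by K\H{o}nig's edge coloring theorem. Normality is preserved by deleting members. It is also preserved by adding singletons, as these can be colored last. The next result is from~\cite{Lov72}.

\begin{thm}[Lov\'asz]\label{thm:lovasz}
A hypergraph $\cH$ with nonempty members is normal if and only if the polytope
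\[ \operatorname{Pack}(\cH)=\Big\{y\in\mathbb{R}_+^{\cH}\Bigm| \sum_{X\in\cH}y_X\chi_X\le\mathbf{1}\Big\} \]
is integral.
\end{thm}

\paragraph{Pieces of a digraph.}
A \emph{split} of a strongly connected digraph $D$ is a partition $(X,\{r\},Y)$ of its vertex set such that $X,Y\ne\emptyset$ and no arc goes from $Y$ to $X$. Thus a walk can leave $Y$ only by entering $r$. The digraph $D_X$ is obtained by identifying $Y+r$ into the single vertex $r$ and discarding loops and repeated arcs. Similarly, $D_Y$ is obtained by identifying $X+r$. Both are strongly connected, and in the terminology of~\cite{GT}, $D$ is their $1$-sum.

Given any digraph, start from the list of its strong components, and as long as some member of the list has a split, replace it by the two smaller digraphs. This takes polynomial time, since $|V(D_X)|+|V(D_Y)|=|V(D)|+1$. The members of the final list with at least three vertices are strongly $2$-connected, and we call them the \emph{pieces}. All our statements hold for every choice of the splits.

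\paragraph{Bipartite perfect matchings.}
Let $M$ be a perfect matching of a bipartite graph $G$. The digraph $D(G,M)$ is obtained by directing all edges from the first color class to the second and contracting the edges of $M$. Its vertices are the edges of $M$, its arcs are the other edges of $G$, and its cycles correspond to the $M$-alternating cycles of $G$. Every digraph arises in this way.

\section{Integral deviation vectors}\label{sec:general}

Fix $\cF\subseteq2^S$ and $F\in\cF$. Let $K\subseteq\mathbb{R}^S_+$ be the cone generated by the vectors $\chi_{F\sd F'}$ with $F'\in\cF$. The \emph{exchange hypergraph} $\cH$ of $F$ consists of those sets $F\sd F'$ whose characteristic vectors span extreme rays of $K$. They correspond to the edges at $\chi_F$ of the convex hull of $\{\chi_{F'}\mid F'\in\cF\}$. Define
\[ \Pi_k=\big\{(x_1,\dots,x_k)\in K^k\bigm| x_1+\dots+x_k\le\mathbf{1}\big\}. \]

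Let $c_i$ and $q$ be obtained from $w_i$ and $p$ by changing the signs on $S-F$. Then
\[ (w_i-p)(F)-(w_i-p)(F')=(c_i-q)(F\sd F'). \]
Hence $p$ is feasible if and only if $q(X)\ge c_i(X)$ for all $X\in\cH$ and $i\in[k]$. In this case we also call $q$ feasible for $c=(c_1,\dots,c_k)$. Raising a negative entry of $q$ to zero preserves feasibility, so every optimal $q$ is nonnegative. By LP duality, as in the min-max formulas of~\cite{BMV}, the optimum value is
\begin{equation}\label{eq:dual}
 \mu(c)=\max\Big\{\sum_{i\in[k]}c_i\cdot x_i\Bigm| x\in\Pi_k\Big\}
 =\max\Big\{\sum_{X\in\cH}y_X\max_{i\in[k]}c_i(X)\Bigm| y\in\operatorname{Pack}(\cH)\Big\}.
\end{equation}

The rounding step in the next lemma follows a familiar argument from the theory of normal hypergraphs~\cite{Lov72}.

\begin{lem}\label{lem:polytope}
The solution $F$ is $k$-integral if and only if $\Pi_k$ is integral. In this case, for integer weights, an integral optimal deviation vector can be found by solving at most $|S|+1$ instances of the fractional problem.
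\end{lem}
\begin{proof}
If $F$ is $k$-integral, then $\mu(c)$ is an integer for every integral $c$, so $\Pi_k$ is integral by Theorem~\ref{thm:hoffman}.

Conversely, let $\Pi_k$ and $c$ be integral. We use induction on the nonnegative integer $\mu(c)$. If $\mu(c)=0$, then $q=0$ is optimal. Otherwise take an optimal $q$ and an element $s$ with $q(s)>0$, and put $c_i'=c_i-\chi_{\{s\}}$ for all $i$. By complementary slackness, every vertex of $\Pi_k$ with $c$-value $\mu(c)$ satisfies $\sum_i x_i(s)=1$. Every other vertex has $c$-value at most $\mu(c)-1$. Therefore $\mu(c')=\mu(c)-1$. If $q'$ is an integral optimum for $c'$, then $q'+\chi_{\{s\}}$ is one for $c$.

To bound the number of steps, first compute an optimal $q$ and subtract $\lfloor q\rfloor$ from each $c_i$. The vector $q-\lfloor q\rfloor$ is optimal for the new instance, and adding $\lfloor q\rfloor$ to any optimum of the new instance gives an optimum for $c$. The new optimum value is less than $|S|$.
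\end{proof}

\begin{thm}\label{thm:general}
The solution $F$ is $k$-integral for every $k$ if and only if its exchange hypergraph is normal.
\end{thm}
\begin{proof}
If $\cH$ is normal, then by~\eqref{eq:dual} and Theorem~\ref{thm:lovasz}, $\mu(c)$ is an integer for every integral $c$. Hence each $\Pi_k$ is integral, and Lemma~\ref{lem:polytope} applies.

For the converse, we may assume $\cH=\{X_1,\dots,X_k\}\neq\emptyset$. The points of the integral polytope $\Pi_k$ of the form $(y_1\chi_{X_1},\dots,y_k\chi_{X_k})$ constitute a face, because each $\chi_{X_i}$ spans an extreme ray of $K$. In the coordinates $y$, this face is $\operatorname{Pack}(\cH)$. Thus $\operatorname{Pack}(\cH)$ is integral, and $\cH$ is normal.
\end{proof}

\begin{rem}
For the bases of a matroid, $\cH$ consists of pairs with one element in $F$ and one in $S-F$. It is therefore normal, and every basis is $k$-integral for every $k$.

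The same holds for the $s$-$t$ paths of an acyclic digraph. There, each member of $\cH$ consists of a subpath of the input path together with a detour between its ends. If two detours share an arc, then by acyclicity so do the two subpaths. Coloring the members thus amounts to coloring intervals, for which $\Delta$ colors are enough.
\end{rem}

The proof of Theorem~\ref{thm:general} uses one weight function for each member of $\cH$. This number cannot be replaced by a constant.

\begin{thm}\label{thm:strict}
For every $k\ge2$ there is a family $\cF$ with a member that is $k$-integral but not $(k+1)$-integral.
\end{thm}
\begin{proof}
Let $S=\{a_j,b_j\mid j\in[k+1]\}$. Let $\cF$ consist of the sets $Y$ such that $a_j\in Y$ implies $b_l\in Y$ for all $l\ne j$, and let $F=\emptyset$. Every $x\in K$ satisfies $x(a_j)\le x(b_l)$ for $l\ne j$.

Since $k+1\ge3$, any two members of $\cF$ that both meet $\{a_1,\dots,a_{k+1}\}$ intersect. So the integer points of $\Pi_{k+1}$ satisfy $\sum_j x_j(a_j)\le1$. On the other hand, taking $x_j$ to be $1/k$ times the characteristic vector of $\{a_j\}\cup\{b_l\mid l\ne j\}$ gives a point of $\Pi_{k+1}$ with $\sum_jx_j(a_j)=(k+1)/k$. Hence $\Pi_{k+1}$ is not integral.

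Now let $x\in\Pi_k$. For each $i\in[k]$, choose an index $j_i$ for which $\alpha_i=x_i(a_{j_i})$ is largest. Some $l\in[k+1]$ differs from all of $j_1,\dots,j_k$, and so $\sum_i\alpha_i\le\sum_ix_i(b_l)\le1$. Choose disjoint intervals $I_1,\dots,I_k\subseteq[0,1)$ of lengths $\alpha_1,\dots,\alpha_k$, and let $J_i(a_j)$ be the initial subinterval of $I_i$ of length $x_i(a_j)$. For each $l$, the $k$ sets $\bigcup_{j\ne l}J_i(a_j)$ are disjoint, and the $i$th has length at most $x_i(b_l)$. As $\sum_ix_i(b_l)\le1$, they extend to disjoint sets $J_i(b_l)\subseteq[0,1)$ of measure $x_i(b_l)$.

For $\theta\in[0,1)$, the sets $\{s\in S\mid\theta\in J_i(s)\}$, $i\in[k]$, are pairwise disjoint members of $\cF$. They give an integer point of $\Pi_k$, and the average of these points over $\theta$ is $x$. Hence $\Pi_k$ is integral, and the theorem follows from Lemma~\ref{lem:polytope}.
\end{proof}

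\section{Digraphs with normal cycle hypergraphs}\label{sec:digraphs}

For a digraph $D$, let $\cC(D)$ be the hypergraph of the vertex sets of its cycles. In this section we determine when $\cC(D)$ is normal. There are two kinds of \emph{obstructions}.
\begin{itemize}
\item An \emph{odd ring} is a cyclic sequence of cycles $C_1,\dots,C_m$, with $m\ge3$ odd, such that two of them meet if and only if they are consecutive, and no vertex lies on three of them.
\item A \emph{tetrad} consists of four pairwise meeting cycles $C_1,\dots,C_4$ with no vertex common to all four, such that the digraph $C_1\cap C_2$ is a path, possibly with only one vertex.
\end{itemize}
We call a digraph \emph{clean} if it contains no obstruction.

\begin{thm}\label{thm:digraph}
For a digraph $D$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The hypergraph $\cC(D)$ is normal.
\item The digraph $D$ is clean.
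\item The underlying graph of each piece of $D$ contains no odd cycle and no even theta.
\end{enumerate}
\end{thm}

An odd ring covers each vertex at most twice and needs three colors. A tetrad covers each vertex at most three times and needs four. Hence (a) implies (b). The next two subsections prove the remaining implications.

\subsection{The pieces of a clean digraph}

Subdigraphs of a clean digraph are clean. Subdividing an arc turns an obstruction into an obstruction. We first check that splits behave equally well.

\begin{lem}\label{lem:split}
If $(X,\{r\},Y)$ is a split of a clean strongly connected digraph $D$, then $D_X$ and $D_Y$ are clean.
\end{lem}
\begin{proof}
By reversing all arcs, it is enough to consider $D_X$. Every vertex of $Y$ reaches $r$ within $Y+r$, so there is a spanning tree $T$ of $D[Y+r]$ directed towards $r$. For each arc $ar$ of $D_X$, fix an arc $ab$ of $D$ with $b\in Y+r$. Lift a cycle of $D_X$ to $D$ by replacing its arc $ar$, if it has one, by $ab$ followed by the path of $T$ from $b$ to $r$.

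A lift contains a vertex of $Y$ only if the original cycle contains $r$. So any set of cycles has a common vertex if and only if their lifts do. Suppose that two cycles intersect in a path. If the path avoids $r$, then the lifts intersect in the same path. If it contains an arc entering $r$, then this arc is replaced by its lift. If it starts at $r$, then it is extended backwards by the common final segment of two paths of $T$. In each case the lifts intersect in a path. Thus obstructions lift to obstructions.
\end{proof}

The following lemma contains all that we need from the absence of tetrads.

\begin{lem}\label{lem:local}
Let $D$ be clean and strongly $2$-connected. Let $uv$ be an arc, let $P$ and $Q$ be internally disjoint $v$-$u$ paths with $P^\circ,Q^\circ\ne\emptyset$, and put $D'=D-\{u,v\}$. Then
\begin{enumerate}[label=(\roman*)]
\item no cycle of $D'$ meets both $P^\circ$ and $Q^\circ$,
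\item every arc of $D'$ lies on a cycle of $D'$,
\item $|P^\circ|\ge2$ and $|Q^\circ|\ge2$.
\end{enumerate}
\end{lem}
\begin{proof}
Adding the arc $uv$ to $P$ and to $Q$ gives cycles $C_P$ and $C_Q$ whose intersection is the one-arc path $uv$. A cycle violating (i) would form an odd ring with them.

Let $C_u$ be a cycle of $D-v$ through $u$, and let $C_v$ be a cycle of $D-u$ through $v$. Then
\begin{equation}\label{eq:disjoint}
 \text{$C_u$ and $C_v$ are disjoint,}
\end{equation}
since otherwise $C_P,C_Q,C_u,C_v$ would be a tetrad.

Both $D-v$ and $D-u$ are strongly connected, so an arc of $D'$ lies on a cycle of each. If neither of these two cycles is in $D'$, then they contradict~\eqref{eq:disjoint}. This proves (ii). If $P^\circ=\{x\}$ or $Q^\circ=\{x\}$, then a cycle of $D-v$ through the arc $xu$ and a cycle of $D-u$ through the arc $vx$ contradict~\eqref{eq:disjoint}. This proves (iii).
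\end{proof}

Our aim is to show that $P^\circ$ and $Q^\circ$ lie in different components of $D'$. Deleting arcs may destroy strong $2$-connectivity, so we prove a statement that does not assume it. A \emph{clasp} consists of an arc $uv$, two internally disjoint $v$-$u$ paths $P$ and $Q$, and a $u$-$v$ walk $W$ that meets both $P^\circ$ and $Q^\circ$ and visits $u$ and $v$ only at its ends.

\begin{lem}\label{lem:clasp}
A clean digraph contains no clasp.
\end{lem}
\begin{proof}
Let $D$ be a counterexample with $|V(D)|+|A(D)|$ minimum, and let $(uv,P,Q,W)$ be a clasp in it. By minimality,
\begin{equation}\label{eq:span}
 \text{every clasp of $D$ uses all vertices and all arcs of $D$.}
\end{equation}
In particular, $D$ is strongly connected, and $D'=D-\{u,v\}$ is weakly connected.

\begin{claim}\label{claim:two}
The digraph $D$ is strongly $2$-connected.
\end{claim}
\begin{proof}
Otherwise $D$ has a split $(X,\{r\},Y)$. The arc $uv$ rules out $u\in Y$, $v\in X$. The case $u\in X$, $v\in Y$ is also impossible, since $r$ would be an internal vertex of both $P$ and $Q$. Reversing all arcs and exchanging the names of $u$ and $v$ turns a clasp into a clasp, so we may assume $u,v\in X+r$.

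Identify $Y+r$ into $r$, and recall that a walk leaves $Y$ only by entering $r$. If $r\notin\{u,v\}$, then at most one of $P$ and $Q$ meets $Y+r$, and it does so in a subpath. If $r=u$, then $W$ avoids $Y$, while $P$ and $Q$ meet $Y+r$ only in final segments. If $r=v$, then $P$ and $Q$ avoid $Y$, while $W$ meets $Y+r$ only in a final segment. In all three cases the image of the clasp is a clasp of $D_X$. By Lemma~\ref{lem:split}, $D_X$ is a smaller counterexample.
\end{proof}

By Claim~\ref{claim:two}, every vertex has out-degree at least two, and Lemma~\ref{lem:local} applies. Fix a $u$-$v$ path $W_0$ formed by arcs of $W$, and note that $W_0^\circ\ne\emptyset$. Call a set $\cZ$ of cycles of $D'$ a \emph{connector} if the intersection graph of $\cZ\cup\{W_0\}$ is connected and the union of this family meets both $P^\circ$ and $Q^\circ$. The cycles of a connector can be spliced into $W_0$ one at a time, and the resulting walk forms a clasp with $uv$, $P$ and $Q$. So by~\eqref{eq:span}, every arc other than $uv$ lies on $P$, on $Q$, on $W_0$ or on a cycle of the connector.

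Since $D'$ is weakly connected, Lemma~\ref{lem:local}(ii) shows that the set of all its cycles is a connector. Let $\cZ$ be a connector of minimum size.

Suppose first that $\cZ=\emptyset$. A vertex outside $P\cup Q$ would have out-degree one, so $V(D')=P^\circ\cup Q^\circ$. As $W_0$ meets both sets, it contains an arc between them. By Lemma~\ref{lem:local}(ii) this arc lies on a cycle of $D'$, contradicting Lemma~\ref{lem:local}(i).

Hence $\cZ\ne\emptyset$. Take a spanning tree of the intersection graph of $\cZ\cup\{W_0\}$ and a leaf $Z\ne W_0$ of this tree. The family without $Z$ still has a connected intersection graph, but $\cZ-\{Z\}$ is not a connector. By symmetry we may therefore assume that $Z$ is the only member of $\cZ\cup\{W_0\}$ that meets $P^\circ$. By Lemma~\ref{lem:local}(i), $Z$ is disjoint from $Q$. Since all out-degrees are at least two,
\begin{equation}\label{eq:out}
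 \text{each vertex of $P^\circ$ lies on $Z$, and $P$ and $Z$ leave it along different arcs.}
\end{equation}

Let $z$ be a vertex that $Z$ shares with another member of $\cZ\cup\{W_0\}$. Then $z\notin P^\circ$. By~\eqref{eq:out} and Lemma~\ref{lem:local}(iii), $z$ lies on a subpath $L$ of $Z$ from a vertex $x\in P^\circ$ to a different vertex $y\in P^\circ$, with no internal vertex on $P$.

If $x$ precedes $y$ on $P$, replace $P[x,y]$ by $L$. The new $v$-$u$ path contains $z$ and is internally disjoint from $Q$. It forms a clasp with $uv$, $Q$, and the walk obtained from $W_0$ and $\cZ-\{Z\}$. By~\eqref{eq:out}, this clasp omits the arc of $P$ leaving $x$, contradicting~\eqref{eq:span}.

If $y$ precedes $x$ on $P$, replace $Z$ by the cycle $L\cup P[y,x]$. This cycle contains $z$ and meets $P^\circ$, so we again have a connector. By~\eqref{eq:out}, the corresponding clasp omits the arc of $Z$ leaving $y$, contradicting~\eqref{eq:span}.
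\end{proof}

\begin{lem}\label{lem:piece}
If $D$ is clean and strongly $2$-connected, then $U(D)$ contains no odd cycle and no even theta.
\end{lem}
\begin{proof}
We use induction on the number of vertices. Suppose first that every arc lies in a digon. The digons along an odd cycle of $U(D)$ would form an odd ring. Given an even theta, a directed cycle along two of its paths and the digons along the third would also form an odd ring.

Now let $uv$ be an arc such that $vu$ is not an arc. By Menger's theorem there are internally disjoint $v$-$u$ paths $P$ and $Q$, and both have internal vertices. By Lemma~\ref{lem:local}(ii), the weak component $B$ of $D-\{u,v\}$ containing $P^\circ$ is strongly connected. As $D-v$ and $D-u$ are strongly connected, there are arcs from $u$ to $B$ and from $B$ to $v$. Hence $B$ does not contain $Q^\circ$, by Lemma~\ref{lem:clasp}.

Put $V_1=V(B)\cup\{u,v\}$ and $V_2=V(D)-V(B)$, and let $D_i$ be obtained from $D[V_i]$ by adding the arc $vu$. Both digraphs have at least three vertices and fewer than $D$. Using $Q$ or $P$ in place of $vu$, we find a subdivision of $D_i$ in $D$, so $D_i$ is clean. A path of $D$ with ends in $V_i$ can leave $V_i$ only along a subpath between $u$ and $v$, and this subpath can be replaced by an arc of $D_i$. So $D_i$ is strongly $2$-connected, and the induction hypothesis applies to it.

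The graph $U(D)$ is the union of the bipartite graphs $U(D_1)$ and $U(D_2)$, which overlap in the edge $uv$. It is therefore bipartite. Suppose that it contains an even theta with ends $a$ and $b$. Then $\{a,b\}\ne\{u,v\}$ by parity. Two vertices cannot separate $a$ from $b$, so we may assume $a,b\in V_1$. At most one path of the theta contains both $u$ and $v$, and only this path can leave $V_1$. If it does, shortcut it along the edge $uv$. We obtain an even theta in $U(D_1)$, a contradiction.
\end{proof}

\subsection{Gluing normal hypergraphs}

One coloring lemma handles both splits and separators of size two.

\begin{lem}\label{lem:glue}
Let $\cH_1$ and $\cH_2$ be normal hypergraphs on $V_1$ and $V_2$. Assume that $R=V_1\cap V_2$ has one or two elements and is a member of both. Let $\cH$ be a hypergraph on $V_1\cup V_2$ such that
\begin{itemize}
\item each $X\in\cH$ containing $R$ satisfies $X\cap V_i\in\cH_i$ for $i=1,2$,
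\item each other member of $\cH$ belongs to $\cH_1$ or $\cH_2$.
\end{itemize}
Then $\cH$ is normal.
\end{lem}
\begin{proof}
Take a multiset of members of $\cH$ covering each element at most $\Delta$ times. Let $X_1,\dots,X_t$ be those that contain $R$, and divide the others into multisets $\cA_1$ and $\cA_2$ of members of $\cH_1$ and $\cH_2$. For $r\in R$, let $d_i(r)$ be the number of members of $\cA_i$ containing $r$, and put $d_i=\max_{r\in R}d_i(r)$.

By the normality of $\cH_i$, we can color with $\Delta$ colors the multiset formed by $\cA_i$, the sets $X_j\cap V_i$, and $\Delta-t-d_i$ copies of $R$. The sets containing $R$ use $\Delta-d_i$ different colors. The members of $\cA_i$ meeting $R$ use only the remaining $d_i$ colors, and all of these occur at one element of $R$. As $|R|\le2$, the sets of colors used by $\cA_i$ at the elements of $R$ are nested.

We can therefore rename the colors so that $X_j\cap V_i$ has color $j$, and so that at each $r\in R$ the multiset $\cA_1$ uses the colors $t+1,\dots,t+d_1(r)$, while $\cA_2$ uses $\Delta-d_2(r)+1,\dots,\Delta$. Since $t+d_1(r)+d_2(r)\le\Delta$, the two colorings combine into a coloring of the original multiset.
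\end{proof}

For a graph $U$, let $\cE(U)$ be the hypergraph consisting of the edges of $U$ and the vertex sets of its cycles. Graphs without odd cycles and even thetas are known from the problem of signing a symmetric digraph so that all cycles are negative~\cite{HLM,Tho}. The decomposition along edges in the next proof is essentially that of Thomassen~\cite{Tho}.

\begin{lem}\label{lem:undirected}
If $U$ contains no odd cycle and no even theta, then $\cE(U)$ is normal.
\end{lem}
\begin{proof}
We use induction on the number of vertices, the case of at most two being trivial. Components can be treated separately. At a cut vertex $r$, we apply Lemma~\ref{lem:glue} after adding the singleton $\{r\}$ to both sides. So let $U$ be $2$-connected. If $U$ is a cycle, give each copy of $V(U)$ a color of its own and color the edges by K\H{o}nig's theorem.

Otherwise $U$ contains a theta, say with ends $a$ and $b$. The ends of any theta lie in different color classes of $U$. In a subdivision of $K_4$, any two branch vertices are the ends of a theta, so $U$ contains no such subdivision. It follows that $U-\{a,b\}$ is disconnected: otherwise a shortest path in it between two different paths of the theta would complete a subdivision of $K_4$.

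Write $V(U)=V_1\cup V_2$, where $V_1$ and $V_2$ are proper subsets, $V_1\cap V_2=\{a,b\}$, and each edge lies within one of them. Let $U_i$ be $U[V_i]$ with the edge $ab$ added if it is absent. By $2$-connectivity there is an $a$-$b$ path through the other side, and its length is odd. Hence $U_i$ contains no odd cycle and no even theta, and $\cE(U_i)$ is normal by induction. A cycle of $U$ contained in neither side consists of two $a$-$b$ paths, and adding $ab$ to them gives cycles of $U_1$ and $U_2$. Lemma~\ref{lem:glue} now applies with $R=\{a,b\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
We have seen that (a) implies (b). By Lemmas~\ref{lem:split} and~\ref{lem:piece}, (b) implies (c).

Assume (c). For each piece $D_0$, the hypergraph $\cC(D_0)\subseteq\cE(U(D_0))$ is normal by Lemma~\ref{lem:undirected}. Digraphs with at most two vertices trivially have normal cycle hypergraphs, and strong components can be treated separately. It remains to undo a split $(X,\{r\},Y)$. A cycle avoiding $r$ lies in $X$ or in $Y$. A cycle through $r$ consists of $r$, then a possibly empty path in $X$, and then a possibly empty path in $Y$. Its trace on $X+r$ is thus $\{r\}$ or a member of $\cC(D_X)$, and similarly for $Y$. After adding the singleton $\{r\}$ to $\cC(D_X)$ and $\cC(D_Y)$, Lemma~\ref{lem:glue} shows that normality is preserved. This proves (a).
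\end{proof}

\section{Inverse bipartite perfect matching problem}\label{sec:matching}

In this section, $\cF$ is the family of perfect matchings of a bipartite graph $G$, the input solution is $M$, and $D=D(G,M)$. We first treat three or more weight functions, and then show that two behave differently.

The exchange hypergraph of $M$ consists of the edge sets of the $M$-alternating cycles. An alternating cycle through an edge outside $M$ also contains the two adjacent edges of $M$. So the exchange hypergraph is normal if and only if $\cC(D)$ is. Moreover, the coordinates outside $M$ identify $K$ with the cone of nonnegative circulations in $D$, and the coordinate at an edge of $M$ equals the flow through the corresponding vertex. We may thus regard $\Pi_k$ as the polytope of $k$-tuples of nonnegative circulations in $D$ whose total flow through each vertex is at most $1$. Its integer points are the families of pairwise disjoint cycles in which each cycle is assigned to one of the $k$ circulations.

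\subsection{Three or more weight functions}

\begin{thm}\label{thm:main}
Let $M$ be a perfect matching of a bipartite graph $G$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The matching $M$ is $k$-integral for every $k$.
\item The matching $M$ is $3$-integral.
\item The digraph $D(G,M)$ contains no odd ring and no tetrad.
\item The underlying graph of each piece of $D(G,M)$ contains no odd cycle and no even theta.
\end{enumerate}
These conditions can be tested in polynomial time. If they hold and $w_1,\dots,w_k$ are integer-valued, then
\begin{gather*}
 \min\big\{\|p\|_1\bigm|\text{$p$ is an integral feasible deviation vector}\big\}\\
 =\max\left\{\sum_{i\in[k]}\big(w_i(M)-w_i(M_i)\big)\ \middle|\
 \begin{array}{l}\text{$M_1,\dots,M_k$ are perfect matchings, and each}\\ \text{edge of $M$ is missing from at most one of them}\end{array}\right\},
\end{gather*}
and an integral optimal deviation vector can be found in polynomial time.
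\end{thm}
\begin{proof}
Theorems~\ref{thm:general} and~\ref{thm:digraph} show that (a), (c) and (d) are equivalent, and (a) implies (b). We prove that (b) implies (c).

Suppose that $C_1,\dots,C_m$ is an obstruction. For an odd ring, put $\gamma=1/2$ and form the three classes
\[ \{C_1,C_3,\dots,C_{m-2}\},\qquad\{C_2,C_4,\dots,C_{m-1}\},\qquad\{C_m\}. \]
For a tetrad, put $\gamma=1/3$ and form the classes $\{C_1,C_2\}$, $\{C_3\}$, $\{C_4\}$. Each class consists of disjoint cycles, or of two cycles that intersect in a path. Hence the union of a class contains no further cycle, and each $C_j$ has an arc $e_j$ that lies on no other cycle of its class. Let $i(j)$ be the index of the class of $C_j$, and consider the linear function
\[ f(x_1,x_2,x_3)=\sum_{j\in[m]}x_{i(j)}(e_j). \]

Let $x_i^*$ be the circulation that sends $\gamma$ units along each cycle of the $i$th class. Then $x^*\in\Pi_3$, and $f(x^*)$ is $m/2$ for an odd ring and $4/3$ for a tetrad. An integer point of $\Pi_3$ whose support lies in that of $x^*$ consists of pairwise disjoint cycles of the obstruction, and $f$ counts these cycles. Its value is therefore at most $(m-1)/2$ for an odd ring and at most $1$ for a tetrad. So $x^*$ is not a convex combination of integer points of $\Pi_3$, and (b) fails by Lemma~\ref{lem:polytope}.

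To test (d), compute the pieces and check that their underlying graphs are bipartite. Then use maximum flow computations to check that no two vertices of the same color class are joined by three internally disjoint paths.

The min-max formula is~\eqref{eq:dual}, since the integer points of $\Pi_k$ are the tuples $(\chi_{M\sd M_1},\dots,\chi_{M\sd M_k})$ with $M_1,\dots,M_k$ as stated. Finally, the fractional problem is a linear program of polynomial size~\cite{BMV}, so Lemma~\ref{lem:polytope} yields an integral optimum in polynomial time.
\end{proof}

\begin{rem}
Neither obstruction can be dropped from (c). Replacing each edge of a $5$-cycle by a digon gives a digraph with an odd ring but no tetrad.

For the other direction, take directed triangles $a_1a_2a_3$ and $b_1b_2b_3$, and for each $j\in[3]$ join a new vertex $z_j$ by digons to $a_j$ and to $b_j$. Besides the two triangles and the six digons, there are six long cycles, each missing exactly the two vertices of one digon. The first triangle and the three long cycles that miss some $a_j$ form a tetrad. The triangles and digons have a bipartite intersection graph, so an odd ring would contain a long cycle $C$. Only one cycle is disjoint from $C$, so the ring would have length three. But if two cycles meet $C$ and each other, then they have a common vertex on $C$. Hence there is no odd ring.
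\end{rem}

Integrality depends on $M$ as well as on $G$. In the cube, four parallel edges give a strongly $2$-connected digraph with underlying graph $C_4$, so they are $k$-integral for every $k$. Each other perfect matching of the cube gives one with underlying graph $K_4$.

We can also describe the graphs in which every input matching is integral. Let $G$ be \emph{matching covered}, that is, connected with every edge in a perfect matching. We use the tight cut decomposition of $G$ into braces~\cite{Lov87}, with parallel edges suppressed, and two standard facts about it. First, the nontrivial tight cuts of $G$ correspond to the splits of $D(G,M)$, so that the pieces are the digraphs $D(B,M_B)$, where $B$ runs over the braces with at least six vertices and $M_B$ is the matching that $M$ induces in $B$; see, e.g.,~\cite{BGH}. Second, every perfect matching of a brace is induced by a perfect matching of $G$.

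\begin{cor}
All perfect matchings of a matching covered bipartite graph $G$ are $3$-integral if and only if no brace of $G$ has more than four vertices.
\end{cor}
\begin{proof}
If no brace has more than four vertices, then there are no pieces and Theorem~\ref{thm:main}(d) holds. Now let $B$ be a brace with at least six vertices, and let $N_0$ be a perfect matching of $B$. In the strongly $2$-connected digraph $D(B,N_0)$, take an arc $uv$ and two internally disjoint $v$-$u$ paths. They give two alternating cycles of $B$ that intersect in a path. Switching $N_0$ along them yields perfect matchings $N_1$ and $N_2$ such that any two of $N_0,N_1,N_2$ differ in a single cycle.

Viewed as permutations, two of these three matchings, say $N$ and $N'$, have the same sign. Then $N\sd N'$ corresponds to a cycle of odd length in $D(B,N)$. Any perfect matching of $G$ inducing $N$ violates Theorem~\ref{thm:main}(d).
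\end{proof}

\subsection{Two weight functions}

Every perfect matching of a bipartite graph is $1$-integral, and those of $K_{3,3}$ are not $2$-integral~\cite{BMV}. The next theorem separates the second level from the third. Together with Theorem~\ref{thm:main}, it shows that the hierarchy has exactly three distinct levels.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,v/.style={draw,circle,minimum size=8,inner sep=0}]
\foreach \n in {0,...,5}{
  \node[v] (o\n) at (60*\n:2) {};
  \node[v] (i\n) at (60*\n:1.1) {};
  \draw (o\n)--(i\n);}
\foreach \n/\m in {0/1,2/3,4/5}{\draw[line width=2pt] (o\n)--(o\m) (i\n)--(i\m);}
\foreach \n/\m in {1/2,3/4,5/0}{\draw (o\n)--(o\m) (i\n)--(i\m);}
\foreach \n in {1,2,3}{
  \node at (120*\n-90:2.1) {$a_{\n}$};
  \node at (120*\n-90:0.6) {$b_{\n}$};}
\end{tikzpicture}
\caption{The hexagonal prism, with the input matching drawn in bold. Any two integer weight functions admit an integral optimal deviation vector, but some triples do not.}
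\label{fig:prism}
\end{figure}

\begin{thm}\label{thm:two}
The perfect matching in Figure~\ref{fig:prism} is $2$-integral but not $3$-integral.
\end{thm}
\begin{proof}
Up to isomorphism, $D$ has vertices $a_j,b_j$ and arcs $a_ja_{j+1}$, $b_{j+1}b_j$, $a_jb_j$, $b_ja_j$, with indices modulo $3$. The three cycles $C_j=a_ja_{j+1}b_{j+1}b_j$ form an odd ring, so the matching is not $3$-integral.

We show that $\Pi_2$ is integral. For a circulation $x$, let $\alpha_j=x(a_ja_{j+1})$ and let $\lambda_j$ be the flow through $a_j$. Flow conservation on the sets $\{a_j,b_j\}$ shows that $\tau=\alpha_j-x(b_{j+1}b_j)$ does not depend on $j$. We have
\[ x(b_{j+1}b_j)=\alpha_j-\tau,\qquad x(a_jb_j)=\lambda_j-\alpha_j,\qquad x(b_ja_j)=\lambda_j-\alpha_{j-1}. \]
These formulas give a linear bijection between circulations and vectors $(\alpha,\lambda,\tau)\in\mathbb{R}^7$ that preserves integrality in both directions. The flow through $b_j$ is $\lambda_j-\tau$, and $x$ is nonnegative if and only if
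\begin{equation}\label{eq:prism}
 \alpha_j\ge0,\qquad\alpha_j\ge\tau,\qquad\lambda_j\ge\alpha_j,\qquad\lambda_j\ge\alpha_{j-1}\qquad\text{for all $j$.}
\end{equation}

Use primed variables for the second circulation, and let $\Pi^+$ and $\Pi^-$ be the parts of $\Pi_2$ on which $\tau+\tau'\ge0$ and $\tau+\tau'\le0$, respectively. When $\tau+\tau'\ge0$, the capacity constraint at $b_j$ follows from the one at $a_j$. So $\Pi^+$ is described by~\eqref{eq:prism}, its primed copy, and
\[ \tau+\tau'\ge0,\qquad\lambda_j+\lambda_j'\le1\quad\text{for all $j$.} \]
After negating the primed variables, each row of this system has at most one coefficient $1$, at most one coefficient $-1$, and zeros elsewhere. The matrix is thus totally unimodular, and $\Pi^+$ is integral. The automorphism of $D$ that exchanges $a_j$ and $b_{-j}$ changes the signs of $\tau$ and $\tau'$, so $\Pi^-$ is integral too. Hence every point of $\Pi_2=\Pi^+\cup\Pi^-$ is a convex combination of integer points of $\Pi_2$, and Lemma~\ref{lem:polytope} completes the proof.
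\end{proof}

\begin{rem}
For an explicit triple, let $w_j$ be $-1$ on the edge corresponding to $a_ja_{j+1}$, $0$ on $M$ and on the other edges of the alternating cycle $C_j$, and $1$ elsewhere. A nonnegative $q$ is then feasible exactly when its sum over the edges of each $C_j$ is at least $1$. The optimum is $3/2$, while the best integral deviation vector has norm $2$.
\end{rem}

We do not know a structural description of the $2$-integral perfect matchings. It is also open whether a bounded number of weight functions decides integrality for arborescences, or for $s$-$t$ paths in digraphs with cycles.

\end{document}
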